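# Diagonal Prox and Bundle Methods with Small Steps: Exact Limits of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the diagonal proximal method in a separable Hilbert space, with nonsummable steps and summable weighted errors. For Mosco approximations, we determine all pairs of objective function and step sequence for which weak, or strong, convergence is guaranteed, and all possible sets of weak cluster points. For increasing approximations and steps tending to zero, weak convergence is guaranteed exactly when the cone of feasible directions at the minimizers spans a dense subspace or has finite codimension. All counterexamples use exact steps and finite polyhedral approximations.

**Keywords:** Convex minimization, diagonal proximal method, bundle method, Mosco-convergence, exterior approximation, counterexample.

## 1. Introduction

A diagonal method minimizes a convex function $f$ by taking its $n$th step on an approximation $f^n$. To allow bundle methods to be used in this way, Bahraoui [3], extending Lemaire [11], studied inexact diagonal prox steps of size $\lambda_n$. Under two summability conditions, (H2) and (H3) below, Theorem 2.7 of [3] gives weak convergence in two situations. In the first, the $f^n$ decrease, and the steps need only satisfy $\sum\lambda_n=+\infty$ (there are further conditions on domains and errors). In the second, the $f^n$ Mosco converge and $\inf\lambda_n>0$. Exterior penalties increase, so they fall under the second case only, although the result on values in [3, Corollary 2.5] treats increasing and decreasing sequences alike. We ask how far the condition $\inf\lambda_n>0$ can be relaxed, and when the convergence is strong.

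Related work gives sufficient conditions. In continuous time, Attouch, Cabot and Czarnecki [1] treat decreasing families, and also more general ones by extending a finite-dimensional argument of Baillon and Cominetti [5]. For penalties $\Phi+\beta_n\Psi$, weak convergence with small steps is obtained in [2, 8] under inf-compactness or a restriction on the growth of $\beta_n$. On the negative side, Baillon [4] and Güler [9] give particular functions for which convergence is weak but not strong. To our knowledge, no necessary and sufficient condition on $f$ has been published for the diagonal scheme.

We obtain such conditions, in a separable space, under (H2), (H3) and $\sum\lambda_n=+\infty$. Strong convergence is guaranteed exactly when the affine hull of $\operatorname{Argmin}f$ has finite codimension. With Mosco approximations, weak convergence can fail exactly when this hull is neither dense nor of finite codimension and the steps contain arbitrarily long runs of arbitrarily small terms. With increasing approximations and $\lambda_n\to0$, the deciding object is the cone generated by $\operatorname{dom}f-\operatorname{Argmin}f$. For instance, minimizing the squared $L^2$ norm over probability densities can then fail, but cannot once the objective or either constraint is removed.

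Section 2 proves the sufficient conditions. Sections 3 and 4 construct the counterexamples, for Mosco and for increasing approximations respectively. Section 5 states the resulting criteria and transfers the examples to bundle implementations.

## 2. Convergence of the Diagonal Prox Method with Small Steps

Throughout, $X$ is a separable real Hilbert space with closed unit ball $B$. The functions $f$ and $f^n$ are proper, closed and convex, $S:=\operatorname{Argmin}f\neq\emptyset$, $\lambda_n>0$ and $\sum\lambda_n=+\infty$. The scheme of [3] is

$$\frac{d_n}{\lambda_n}\in\partial_{\epsilon_n}f^n(x_n),\qquad d_n:=x_{n-1}-x_n,\qquad n=1,2,\dots\tag{1}$$

Put $\theta_n(y):=f^n(y)-\inf_X f^n$. We call $\{x_n\}$ *admissible* if it satisfies (1) for some $f^n$ and $\epsilon_n\ge0$ such that

(H1). $f^n$ Mosco converges to $f$: $\liminf f^n(y_n)\ge f(y)$ whenever $y_n\rightharpoonup y$, and each $y$ is the strong limit of some $y_n$ with $\limsup f^n(y_n)\le f(y)$.

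(H2). $\sum\lambda_n\theta_n(z)<+\infty$ for every $z\in S$.

(H3). $\sum\lambda_n\epsilon_n<+\infty$.

We call it *exterior* if moreover $f^n$ increases pointwise to $f$, a property which implies (H1). It is *exact* if all $\epsilon_n$ vanish.

The steps are *thin* if, for all $N$ and $\rho>0$, there are $N$ consecutive indices with $\lambda_n<\rho$. Such runs then occur arbitrarily late. Steps tending to zero are thin.

We use the two convex cones

$$K_0:=\mathbb R_+(S-S),\qquad K_1:=\mathbb R_+(\operatorname{dom}f-S).$$

The first is the linear subspace parallel to the affine hull of $S$. The equality $K_1^\perp=\{0\}$ means that $\operatorname{dom}f$ lies in no closed hyperplane. A convex cone $K$ has *finite codimension* if $K+F=X$ for some finite-dimensional subspace $F$, and *infinite codimension* otherwise. No closure is taken in this definition, and a cone of infinite codimension may span $X$.

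We need three lemmas.

**Lemma 2.1.** *Let $\{x_n\}$ be admissible. Then $d_n\to0$, and $\{\|x_n-z\|^2\}$ has bounded variation for each $z\in S$. There are $\bar x\in S$ and an infinite set $G$ of indices such that $\sum_{n\notin G}\lambda_n<+\infty$ and $x_n\rightharpoonup\bar x$ along $G$.*

*Proof.* Write $\Delta_n(c):=\|x_n-c\|^2-\|x_{n-1}-c\|^2$. By (1), for all $c\in X$,

$$\Delta_n(c)+\|d_n\|^2+2\lambda_n\theta_n(x_n)\le2\lambda_n(\theta_n(c)+\epsilon_n).\tag{2}$$

For $c=z\in S$ the right side is summable. Hence $\sum|\Delta_n(z)|$, $\sum\|d_n\|^2$ and $\sum\lambda_n\theta_n(x_n)$ are finite.

Choose positive $\kappa_n\to0$ with $\sum\lambda_n\theta_n(x_n)/\kappa_n<+\infty$, and let $G:=\{n:\theta_n(x_n)\le\kappa_n\}$. Then $\sum_{n\notin G}\lambda_n<+\infty$, so $G$ is infinite. By (H1), $\limsup(\inf f^n)\le\min f$, and therefore every weak cluster point along $G$ lies in $S$. If $z,z'$ are two such points, $\|x_n-z\|^2-\|x_n-z'\|^2$ converges both to $-\|z-z'\|^2$ and to $\|z-z'\|^2$. Thus $z=z'$. $\square$

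**Lemma 2.2.** *Let $\{x_n\}$ be admissible and $K=K_0$, or exterior and $K=K_1$. For every $y\in K$,*

$$\sum_{n\notin G}\langle d_n,y\rangle^+<+\infty\quad\text{and}\quad\langle x_n-\bar x,y\rangle\to0.\tag{3}$$

*For $y\in K_0$ we also have $\sum_n|\langle d_n,y\rangle|<+\infty$.*

*Proof.* We may take $y=c-z$ with $z\in S$. Then $2\langle d_n,y\rangle=\Delta_n(c)-\Delta_n(z)$, which is absolutely summable if $c\in S$. In the exterior case, for $c\in\operatorname{dom}f$,

$$\theta_n(c)\le\theta_n(z)+f(c)-f^1(z).$$

So $\sum_{n\notin G}\lambda_n\theta_n(c)<+\infty$, and (2) gives the first part of (3).

For large $n\notin G$, let $p$ and $q+1$ be the consecutive elements of $G$ with $p<n\le q$. As $n\to\infty$, the first part of (3) gives

$$\langle x_p,y\rangle-o(1)\le\langle x_n,y\rangle\le\langle x_q,y\rangle+o(1).$$

Both $x_p$ and $x_q=x_{q+1}+d_{q+1}$ tend weakly to $\bar x$. $\square$

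**Lemma 2.3.** *Let $K$ be a convex cone of finite codimension. If $v_k\rightharpoonup0$ and $\sum\langle v_k,y\rangle^+<+\infty$ for all $y\in K$, then $\|v_k\|\to0$.*

*Proof.* Let $K+F=X$ with $\dim F<\infty$. Any subsequence has a further subsequence whose projections on $F$ have summable norms. Along it, $\sum\langle v_k,y\rangle^+$ is finite for all $y\in X$, and hence so is $\sum|\langle v_k,y\rangle|$. By the uniform boundedness principle, the finite sums $\sum\pm v_k$ are bounded. Averaging their squared norms over the signs gives $\sum\|v_k\|^2<+\infty$ along this subsequence. $\square$

Fix an orthonormal basis $\{e_i\}$ and put $|y|_w:=\sum_{i\ge1}2^{-i}|\langle y,e_i\rangle|\le\|y\|$. This norm induces the weak topology on bounded sets.

**Theorem 2.4.** *Let $\{x_n\}$ be admissible and $K=K_0$, or exterior and $K=K_1$.*

(i). *The set $W$ of weak cluster points is weakly compact and weakly connected, and $\bar x\in W\subset\bar x+K^\perp$.*

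(ii). *If the steps are not thin, or $K^\perp=\{0\}$, or $K$ has finite codimension, then $x_n\rightharpoonup\bar x$.*

(iii). *If $K_0$ has finite codimension, then $x_n\to\bar x$ strongly.*

*Proof.* Translate so that $\bar x=0$.

(i). The sequence is bounded, and the inclusion follows from (3). Suppose $W$ splits into two nonempty disjoint weakly compact sets. Since $|d_n|_w\to0$, infinitely many iterates stay a fixed positive $|\cdot|_w$-distance from both. This gives a cluster point outside $W$, a contradiction.

(ii). If the steps are not thin, there are $N$ and $\rho>0$ such that any $N$ consecutive indices include one with $\lambda_n\ge\rho$. All but finitely many of the latter belong to $G$. Since $d_n\to0$, we get $x_n\rightharpoonup0$. If $K^\perp=\{0\}$, apply (i).

Now let $K$ have finite codimension, and let $\Pi$ be the orthogonal projection on its closed span. Then $I-\Pi$ has finite rank, and $\Pi x_n\rightharpoonup0$ by (3). Suppose $x_{q_k}\rightharpoonup y$ with $q_k\notin G$, and let $p_k$ be the last element of $G$ before $q_k$. Passing to a subsequence, we may assume that the intervals $(p_k,q_k]$ are disjoint.

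By (3), Lemma 2.3 applies to $v_k:=\Pi(x_{p_k}-x_{q_k})$, so $\|v_k\|\to0$. Since $\|x_n\|$ converges, it follows that

$$\|(I-\Pi)x_{q_k}\|^2-\|(I-\Pi)x_{p_k}\|^2\to0.$$

The second term tends to zero because $x_{p_k}\rightharpoonup0$. Hence $(I-\Pi)y=0$, and so $y=0$.

(iii). Take $K=K_0$. By the last assertion of Lemma 2.2, Lemma 2.3 applies to $\Pi(x_{p_k}-x_{q_k})$ for arbitrary $p_1<q_1\le p_2<q_2\le\cdots$. Thus $\{\Pi x_n\}$ is a Cauchy sequence. We conclude by (ii) and the finite rank of $I-\Pi$. $\square$

**Remark 2.5.** Lemma 2.1 uses standard quasi-Fejér and Opial arguments, and the case $K_0^\perp=\{0\}$ belongs to that theory (see [6]). Part (iii) is a relative of the classical strong convergence of Fejér sequences whose target set has interior points. The two-sided estimate in Lemma 2.2 is a familiar Tauberian device, and the averaging over signs in Lemma 2.3 goes back to Orlicz.

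## 3. Mosco Approximations with Prescribed Cluster Points

In this section and the next, we normalize so that $0\in S$ and $\min f=0$. The sets

$$L_\tau:=\{y\in B:f(y)\le\tau\},\qquad\tau\ge0,$$

are convex and weakly compact. Since $X$ is separable, $f$ is the supremum of a sequence of continuous affine functions $A_i$. Put $h_j:=\max\{0,A_1,\dots,A_j\}$, and let $F_j$ be the span of the gradients of $A_1,\dots,A_j$. Then $h_j$ increases to $f$, vanishes on $S$, and is invariant under translations by $F_j^\perp$. In particular it vanishes on $F_j^\perp$.

By *polyhedral* we mean a maximum of finitely many continuous affine functions.

**Lemma 3.1.** *Let $K$ be a convex cone of infinite codimension, and let $D\subset K$ be nonempty, convex and weakly compact. For every finite-dimensional subspace $F$ and every $\delta>0$, there is a unit vector $u\perp F$ with $\langle u,\cdot\rangle<\delta$ on $D$.*

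*Proof.* The projection of $D$ on $F^\perp$ is closed and convex. It misses some point of $\delta B\cap F^\perp$, since otherwise $K+F=X$. Separate that point strictly from it within $F^\perp$. $\square$

**Theorem 3.2.** *Assume that the steps are thin and that $K_0$ has infinite codimension. Let $W$ be weakly compact and weakly connected, with $0\in W\subset K_0^\perp$. Then $W$ is the set of weak cluster points of an exact admissible sequence with polyhedral $f^n$.*

*Proof.* Replacing all functions $g$ by $R^{-2}g(R\,\cdot)$ and all points $y$ by $y/R$ preserves the scheme and its steps. So we may assume $W\subset\frac12B$.

*Step 1: curves.* For the norm $|\cdot|_w$, the set $W$ is compact and connected. It therefore contains a finite chain from $0$ to $0$ which has links shorter than $1/j$ and visits a $1/j$-net of $W$. Let $E_j\subset K_0^\perp$ be the span of this chain. Linear interpolation gives a curve

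$$s_j:[0,T_j]\to E_j\cap\tfrac12B,\qquad s_j(0)=s_j(T_j)=0,$$

whose range is within Hausdorff distance $1/j$ of $W$ for $|\cdot|_w$. Take $T_j\in\frac\pi2+2\pi\mathbb N$ so large that $s_j$ is $(1/j)$-Lipschitz for $\|\cdot\|$.

Lemma 3.1, with $D=L_0-L_0$, gives an orthonormal sequence $\{u_j\}$ such that

$$u_j\perp F_j+E_1+\dots+E_j,\qquad|\langle u_j,\cdot\rangle|\le\frac{2^{-j}}{T_1+\dots+T_j}\ \text{ on }L_0.\tag{4}$$

With $r_j:=(1-\|s_j\|^2)^{1/2}\in[\sqrt3/2,1]$, set

$$\gamma_j(t):=s_j(t)+r_j(t)(\cos t\;u_j+\sin t\;u_{j+1}).$$

This curve joins $u_j$ to $u_{j+1}$ on the unit sphere. It is 2-Lipschitz, because $\|\gamma_j'\|^2=\|s_j'\|^2+(r_j')^2+r_j^2\le3$ almost everywhere.

*Step 2: iterates and functions.* Choose integers $N_j$ with $\alpha_j:=T_j/N_j\le2^{-j}/T_j$. By thinness, there are successive disjoint intervals $P_j$ of $N_j$ indices on which $\lambda_n\sup_Bh_j\le\alpha_j^2$. Cycle $j$ consists of the indices after $P_{j-1}$ up to the end of $P_j$, cycle 1 starting at $n=1$.

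Let $x_0:=u_1$. In cycle $j$, put $x_n:=u_j$ before $P_j$, and $x_n:=\gamma_j(k\alpha_j)$ at the $k$th index of $P_j$. Define

$$\ell_n(y):=h_j(x_n)+\frac{\langle d_n,y-x_n\rangle}{\lambda_n},\qquad f^n:=\max\{h_j,\ell_n\}.$$

The affine function $\ell_n$ supports $f^n$ at $x_n$, so (1) holds with $\epsilon_n=0$. Before $P_j$ we have $\ell_n=0$ and $f^n=h_j$.

For $n\in P_j$, write $d_n=a_n+b_n$ with $a_n\in E_j$ and $b_n\in\operatorname{span}\{u_j,u_{j+1}\}$. Since $r_j^2\ge3/4$, we have $\|b_n\|^2\ge3\sin^2(\alpha_j/2)$. Hence

$$\|a_n\|\le\alpha_j/j,\qquad\alpha_j/2\le\|b_n\|\le\|d_n\|\le2\alpha_j.$$

Also $-\langle d_n,x_n\rangle=\frac12\|d_n\|^2\le2\alpha_j^2$. With $\Pi_j$ the projection on $E_j$, we obtain

$$\lambda_n\ell_n(y)\le\alpha_j\omega_j(y),\qquad\omega_j(y):=3\alpha_j+\frac{\|\Pi_jy\|}{j}+2|\langle u_j,y\rangle|+2|\langle u_{j+1},y\rangle|.\tag{5}$$

*Step 3: the hypotheses.* Let $z\in S$. Then $h_j(z)=0$, $\Pi_jz=0$ and $z/(1+\|z\|)\in L_0$. As $f^n\ge0$, (4) and (5) bound the sum of $\lambda_n\theta_n(z)$ over cycle $j$ by

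$$T_j\omega_j(z)\le2^{-j}(7+4\|z\|).$$

This proves (H2).

For each $i$ we eventually have $f^n\ge A_i$, which gives the first half of (H1). For the second half, fix $y\in X$ and note that $\omega_j(y)\to0$. Put

$$y_n:=y-\alpha_j\omega_j(y)\frac{b_n}{\|b_n\|^2}\quad(n\in P_j),$$

and $y_n:=y$ at all other indices. Then $\|y_n-y\|\le2\omega_j(y)$. By (5), $\ell_n(y_n)\le0$. Since $b_n\perp F_j$, we get $f^n(y_n)=h_j(y)\le f(y)$.

Finally, $|u_j|_w\to0$ and $\alpha_j\to0$. The set of iterates of cycle $j$ therefore tends to $W$ in the Hausdorff distance of $|\cdot|_w$. So the weak cluster set is $W$. $\square$

**Example 3.3.** Let $\dim X=\infty$, $f=\frac12\|\cdot\|^2$ and $\lambda_n=1/n$. There is an exact admissible sequence having every point of $B$ as a weak cluster point.

## 4. Exterior Approximations without Convergence

The preceding construction discards each cut $\ell_n$ after one step, and its cuts may exceed $f$. An increasing approximation allows neither. The next lemma supplies cuts lying below $f$.

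**Lemma 4.1.** *Let $\lambda,\tau>0$ and $0\le\eta\le\lambda\tau$. If $\langle\zeta,\cdot\rangle\le\eta$ on $L_\tau$, there is a continuous affine function $\ell\le f$ such that*

$$\langle\zeta,y\rangle-2\eta\le\lambda\ell(y)\le\langle\zeta,y\rangle\qquad(y\in B).$$

*Proof.* For $y\in\operatorname{dom}f$, convexity gives $y/(1+\|y\|+f(y)/\tau)\in L_\tau$. Hence

$$\langle\zeta,y\rangle-\eta(1+\|y\|)\le\lambda f(y)\qquad(y\in X).$$

The left side is concave and continuous. By the Hahn–Banach sandwich theorem, some function $\langle\zeta',\cdot\rangle+c$ lies between the two sides. Taking $y=0$ gives $c\ge-\eta$, and letting $y$ tend to infinity along rays gives $\|\zeta'-\zeta\|\le\eta$. Take $\lambda\ell:=\langle\zeta',\cdot\rangle-\eta$. $\square$

**Theorem 4.2.** *Assume one of the following.*

(a). *$\lambda_n\to0$, $K_1^\perp\ne\{0\}$, and $K_1$ has infinite codimension.*

(b). *The steps are thin, $K_1^\perp\ne\{0\}$, and $\operatorname{span}K_1$ has infinite codimension.*

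(c). *$K_0$ has infinite codimension.*

*Then there is an exact exterior sequence, with polyhedral $f^n$ and $\theta_n=0$ on $S$, which does not converge strongly. In cases* (a) *and* (b) *it does not converge weakly, and $\limsup f^n(x_n)=+\infty$.*

*Proof.* We treat (a) and (b) first. Put $\sigma_j:=2^{-j-9}$ and fix a unit vector $e\in K_1^\perp$. Thus $e\perp\operatorname{dom}f$. We build a reference sequence $\{z_n\}$ which makes brief visits to $e$, and then force the prox iterates to follow it.

*Step 1: requirements on the reference sequence.* We shall choose an orthonormal family $e,u_1,w_1,u_2,w_2,\dots$ with $u_j,w_j\perp F_j$. The *arc* from $p$ to $q$, two members of this family, is the curve $\cos\phi\;p+\sin\phi\;q$, $0\le\phi\le\pi/2$.

The positive integers will be split into consecutive finite intervals $R_1,P_1,Q_1,R_2,\dots$, and cycle $j$ is $R_j\cup P_j\cup Q_j$. Starting from $z_0:=u_1$, the sequence

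- rests at $u_j$ during $R_j$;
- runs along the arcs from $u_j$ to $e$ and from $e$ to $w_j$ during $P_j$;
- runs along the arc from $w_j$ to $u_{j+1}$ during $Q_j$.

In cycle $j$, step $n$ advances within a single arc by an angle $\alpha_n\in[0,\sigma_j]$. We require numbers $V_j\ge1$ and $\tau_j>0$ such that, with $H_j:=1+\sup_Bh_j+\sum_{i<j}V_i$:

(C1). $\alpha_n\le V_j\lambda_n$ on $P_j$, and $H_j\sum_{n\in P_j}\lambda_n\le\sigma_j$.

(C2). $\langle u_j,y\rangle<\sigma_j/V_j$ and $-\langle w_j,y\rangle<\sigma_j/V_j$ for $y\in L_1-L_0$.

(C3). $\langle w_j,y\rangle<\sigma_j$ and $-\langle u_{j+1},y\rangle<\sigma_j$ for $y\in L_{\tau_j}$.

On $Q_j$ we always take $\alpha_n:=\min\{\sigma_j,\tau_j\lambda_n\}$, shortening the last step. This completes the arc in finitely many steps because $\sum\lambda_n=+\infty$.

*Step 2: the requirements can be met.* In case (a) we choose the vectors before the intervals. Define recursively $V_j:=4H_j/\sigma_j$. Lemma 3.1, with $D=L_1-L_0\subset K_1$, gives successively the vectors $u_j$ and $-w_j$, with the required orthogonality and with (C2).

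Since $-L_0\subset L_1-L_0$, the inequalities of (C3) hold on $L_0$. The points of $L_\tau$ at which one of them fails form a weakly compact set. These sets decrease to the empty set as $\tau\downarrow0$, so one of them is empty. This gives $\tau_j$.

Start $P_j$ so late that $V_j\lambda_n\le\sigma_j$ from then on. Take $\alpha_n:=V_j\lambda_n$ there, shortening the last step of each arc. Then $V_j\sum_{P_j}\lambda_n\le\pi+2\sigma_j\le4$, which gives (C1).

In case (b) we choose the intervals before the vectors. Put $\tau_j:=1$. Given the earlier cycles and their numbers $V_i$, take an integer $N\ge\pi/(2\sigma_j)$. Let $P_j$ be a later run of $2N$ indices with $\lambda_n\le\sigma_j/(2NH_j)$. Put $\alpha_n:=\pi/(2N)$ on $P_j$ and $V_j:=1+\max_{P_j}\alpha_n/\lambda_n$. Then (C1) holds. Lemma 3.1, with the symmetric set $D=L_1-L_1\subset\operatorname{span}K_1$ and $\delta=\sigma_j/V_j$, now gives vectors satisfying (C2) and (C3).

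*Step 3: the functions.* Let $\zeta_n:=z_{n-1}-z_n$. Then $\|\zeta_n\|\le\alpha_n$, and on the arc from $p$ to $q$,

$$\zeta_n=ap-bq\quad\text{with }0\le a,b\le\alpha_n.\tag{6}$$

For $n\in P_j$, (C2) and $e\perp L_1$ give

$$\langle\zeta_n,\cdot\rangle\le\eta_n:=\sigma_j\alpha_n/V_j\le\lambda_n\quad\text{on }L_1.$$

For $n\in Q_j$, (C3) gives

$$\langle\zeta_n,\cdot\rangle\le\eta_n:=2\sigma_j\alpha_n\le\lambda_n\tau_j\quad\text{on }L_{\tau_j}.$$

In both cases Lemma 4.1 provides an affine $\ell_n\le f$ with

$$\langle\zeta_n,y\rangle-2\eta_n\le\lambda_n\ell_n(y)\le\langle\zeta_n,y\rangle\qquad(y\in B).\tag{7}$$

On $R_j$, (7) holds with $\ell_n:=0$ and $\eta_n:=0$. For $n$ in cycle $j$, set

$$f^n:=\max\{h_j,\ell_1,\dots,\ell_n\}.$$

These functions are polyhedral and nonnegative, and they increase to $f$. Hence $\theta_n=0$ on $S$.

*Step 4: the values $f^n(z_n)$.* Let $k\le n$, with step $k$ on an arc from $p$ to $q$. If step $n$ is on the same arc, then $z_n$ is at least as close to $z_k$ as to $z_{k-1}$, so $\langle\zeta_k,z_n\rangle\le0$.

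After that arc, we have $\langle z_n,q\rangle\ge0$. We also have $\langle z_n,p\rangle=0$, unless $p=e$, $k\in P_i$ and $n\in P_j$ with $i<j$. So (6) and (7) give $\ell_k(z_n)\le0$, except in this last situation, where $\ell_k(z_n)\le\alpha_k/\lambda_k\le V_i$.

On $R_j\cup Q_j$ we have $z_n\perp F_j$, so $h_j(z_n)=0$. Thus $f^n(z_n)=0$ on $R_j\cup Q_j$, and $f^n(z_n)\le H_j$ on $P_j$. Summing over cycle $j$, we get

$$\sum\lambda_nf^n(z_n)\le\sigma_j,\qquad\sum\eta_n\le2\pi\sigma_j,\qquad\sum\|\zeta_n\|^2\le\tfrac32\pi\sigma_j.\tag{8}$$

*Step 5: the iterates.* Let $x_0:=z_0$, $x_n:=\operatorname{prox}_{\lambda_nf^n}x_{n-1}$ and $\xi_n:=x_n-z_n$. Since $0$ minimizes every $f^n$, all $x_n$ lie in $B$. The subgradient inequality and (7) yield

$$\begin{aligned}\lambda_nf^n(z_n)&\ge\lambda_nf^n(x_n)-\langle d_n,\xi_n\rangle\\&\ge\langle\zeta_n,z_n\rangle+\langle\zeta_n-d_n,\xi_n\rangle-2\eta_n\\&=-\tfrac12\|\zeta_n\|^2+\langle\xi_n-\xi_{n-1},\xi_n\rangle-2\eta_n.\end{aligned}$$

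Therefore

$$\|\xi_n\|^2-\|\xi_{n-1}\|^2\le2\lambda_nf^n(z_n)+4\eta_n+\|\zeta_n\|^2.$$

By (8), $\|\xi_n\|^2\le32\sum_j\sigma_j=1/16$ for all $n$.

Now $\langle z_n,e\rangle$ takes each of the values $0$ and $1$ infinitely often, so $\langle x_n,e\rangle$ does not converge. Moreover some weak cluster point $y$ has $\langle y,e\rangle\ge3/4$. Then $f(y)=+\infty$, and (H1) gives $\limsup f^n(x_n)=+\infty$.

*Case* (c). Omit $e$, $R_j$ and $P_j$, and put $w_j:=u_j$. Lemma 3.1, with $D=L_0-L_0$, gives orthonormal vectors $u_j\perp F_j$ with $|\langle u_j,\cdot\rangle|<\sigma_j$ on $L_0$. The compactness argument of Step 2 gives (C3), and (C1), (C2) are not needed. Steps 3 to 5 again give $\|x_n-z_n\|\le1/4$. As $\{z_n\}$ visits every $u_j$, the sequence $\{x_n\}$ is not Cauchy. $\square$

**Remark 4.3.** Moving along quarter circles between orthonormal vectors, with little loss of norm, is the idea of Hundal's example [10]; see also [4, 9]. The iterates in those examples converge weakly. Here the path returns to the fixed vector $e$, and the cuts are fitted under a prescribed $f$. Cases (a) and (b) also show that the lower limit in [3, Corollary 2.5 (i)] cannot be replaced by a limit, even for exact steps.

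## 5. Exact Criteria and Diagonal Bundle Methods

We now combine the preceding sections.

**Theorem 5.1.** *Let $X$ be a separable Hilbert space. Fix a proper closed convex function $f$ with $S\ne\emptyset$, and positive steps with $\sum\lambda_n=+\infty$.*

(i). *All admissible sequences converge strongly if and only if $K_0$ has finite codimension. The same criterion holds for exterior sequences.*

(ii). *All admissible sequences converge weakly if and only if the steps are not thin, or $K_0^\perp=\{0\}$, or $K_0$ has finite codimension.*

(iii). *If the criterion in* (ii) *fails, the weak cluster sets of admissible sequences are exactly the weakly compact, weakly connected sets $W$ with $z\in W\subset z+K_0^\perp$ for some $z\in S$.*

(iv). *If $\lambda_n\to0$, all exterior sequences converge weakly if and only if $K_1^\perp=\{0\}$ or $K_1$ has finite codimension.*

*Whenever an admissible sequence converges weakly, its limit minimizes $f$.*

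*Proof.* Theorem 2.4 gives the sufficiency in (i), (ii) and (iv), the restrictions on $W$ in (iii), and the last assertion. Theorem 3.2, after translating $z$ to $0$, realizes every $W$ in (iii). Taking for $W$ a nontrivial segment gives the necessity in (ii). The necessity in (i) and (iv) follows from Theorem 4.2 (c) and (a). $\square$

**Corollary 5.2.** *Let $\dim X=\infty$ and fix the steps. Weak convergence holds for every $f$ and every admissible sequence if and only if the steps are not thin. The same is true for exterior sequences.*

*Proof.* Use Theorem 2.4 (ii), and Theorem 4.2 (b) with $f$ the indicator function of $\{0\}$. $\square$

**Example 5.3.** In $X=L^2(0,1)$, with $\lambda_n\to0$, consider

$$\text{minimize }\tfrac12\|y\|^2\quad\text{subject to}\quad y\ge0,\quad\int_0^1y=1.$$

Let $f$ be the objective plus the indicator function of the constraints. Then $S=\{\mathbf 1\}$, and $K_1$ consists of the functions of mean zero that are essentially bounded below. So $\mathbf 1\in K_1^\perp$.

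Take disjoint intervals $J_k$ of length $4^{-k}$. The vectors $v_k:=-2^k\mathbf 1_{J_k}$ are orthonormal, and $\sum\langle v_k,y\rangle^+<+\infty$ for all $y\in K_1$. By Lemma 2.3, $K_1$ has infinite codimension, although it spans a closed hyperplane. Hence some exact exterior sequence fails to converge weakly.

Each ingredient of the problem is needed for this failure.

- Without the integral constraint, $K_1^\perp=\{0\}$, so exterior sequences converge weakly.
- Without the sign constraint, $K_1$ is a hyperplane, so they again converge weakly.
- With zero objective, $K_0$ is a hyperplane, so all admissible sequences converge strongly.

A diagonal bundle method computes its $n$th iterate by applying the cutting-plane algorithm of Correa and Lemaréchal [7] to $f^n$. This algorithm produces convex models $\varphi^k\le f^n$ and points $y_k=\operatorname{prox}_{\lambda_n\varphi^k}x_{n-1}$. If $f^n$ is Lipschitz on bounded sets, then $f^n(y_k)-\varphi^k(y_k)\to0$ [3, Proposition 3.2]. Stopping when this gap is at most $\epsilon_n>0$ yields (1). Our polyhedral functions are Lipschitz, so the method is well defined on them. The next result shows that it inherits their behaviour, whatever models it uses.

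**Proposition 5.4.** *Let $\{x_n\}$ be an exact sequence from Theorem 3.2 or 4.2 that fails to converge weakly (respectively, strongly). There is $\rho>0$ such that every sequence $\{x_n'\}$ satisfying (1), with the same $f^n$ and $\lambda_n$ and with*

$$\|x_0'-x_0\|^2+2\sum\lambda_n\epsilon_n\le\rho^2,$$

*also fails to converge weakly (respectively, strongly).*

*Proof.* Put $\xi_n:=x_n'-x_n$. Adding the two subgradient inequalities gives $\langle\xi_{n-1}-\xi_n,\xi_n\rangle\ge-\lambda_n\epsilon_n$. Hence $\|\xi_n\|^2\le\|\xi_{n-1}\|^2+2\lambda_n\epsilon_n$, and $\|\xi_n\|\le\rho$ for all $n$. In the weak case, choose a unit vector $v$ for which $\langle x_n,v\rangle$ diverges, and take $2\rho$ smaller than the gap between its upper and lower limits. In the strong case, take $2\rho<\limsup_{m,n\to\infty}\|x_m-x_n\|$. $\square$

**Remark 5.5.** For exterior sequences, we have determined the functions that are safe for all steps, and the steps that are safe for all functions. We have not classified the individual pairs in one remaining case: thin steps not tending to zero, with $K_1$ of infinite codimension and $\operatorname{span}K_1$ non-dense and of finite codimension. Also, our criteria concern all approximations in a class. A particular penalty family may converge even when the criterion fails.

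## References

[1] H. Attouch, A. Cabot and M.-O. Czarnecki, *Asymptotic behavior of nonautonomous monotone and subgradient evolution equations*, Trans. Amer. Math. Soc., 370(2018), 755-790.

[2] H. Attouch, M.-O. Czarnecki and J. Peypouquet, *Prox-penalization and splitting methods for constrained variational problems*, SIAM J. Optimization, 21(2011), 149-173.

[3] M. A. Bahraoui, *Diagonal bundle methods for convex minimization: theoretical aspect*, JS Publication, (2018).

[4] J.-B. Baillon, *Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$*, J. Functional Analysis, 28(1978), 369-376.

[5] J.-B. Baillon and R. Cominetti, *A convergence result for nonautonomous subgradient evolution equations and its application to the steepest descent exponential penalty trajectory in linear programming*, J. Functional Analysis, 187(2001), 263-273.

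[6] P. L. Combettes, *Quasi-Fejérian analysis of some optimization algorithms*, in Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, (2001), 115-152.

[7] R. Correa and C. Lemaréchal, *Convergence of some algorithms for convex minimization*, Mathematical Programming, 62(1993), 261-275.

[8] M.-O. Czarnecki, N. Noun and J. Peypouquet, *Splitting forward-backward penalty scheme for constrained variational problems*, J. Convex Analysis, 23(2016), 531-565.

[9] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control and Optimization, 29(1991), 403-419.

[10] H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Analysis, 57(2004), 35-61.

[11] B. Lemaire, *About the convergence of the proximal method*, in Advances in Optimization, Lecture Notes in Economics and Mathematical Systems 382, Springer-Verlag, (1992), 39-51.
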